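# ASYMPTOTICALLY UNIFORMLY MOST ACCURATE CONFIDENCE SETS FOR TREATMENT ASSIGNMENT POLICIES WITH SMOOTH WELFARE

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurate a uniformly valid confidence set for the optimal treatment assignment policy can be. I assume bounded nondegenerate outcomes, unconfoundedness, overlap, and uniformly consistent nuisance estimators that satisfy a product rate condition. Suppose that the policies are regularly parametrized, and that welfare is $s$-smooth near its maximizers, which are interior, and falls away from them at least as a power $\kappa<s$ of the distance. I derive a lower bound on the asymptotic probability with which any valid set contains any given policy. I then construct one set, which takes $s$ as an input, that attains the bound for all policies and all such distributions. Its coverage requires no smoothness, curvature or uniqueness. The VC dimension may grow as $n^\gamma$ for any $\gamma<(s-\kappa)/\{(s-1)(2\kappa-1)\}$. For $\kappa=2$ this exponent is sharp: beyond it, no asymptotically uniformly most accurate set exists for linear eligibility scores.

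## 1. Introduction

A policymaker who estimates a treatment assignment policy also needs to know which other policies the data leave in contention. Rai (2018) addresses this with a confidence set for the optimal policy in a restricted class. His set is uniformly valid, and he shows that it excludes policies whose regret is of larger order than $n^{-1/2}$. In his application it remains large with nearly 10,000 observations. Without an efficiency bound, one cannot tell whether a large set reflects the data or the method.

This paper provides such a bound and a method that attains it. Consider all lotteries over feasible policies as challengers to a policy $G$, and let $S$ be the largest signal-to-noise ratio of their welfare gains over $G$. For a regularly parametrized class whose welfare is smooth and curved at interior maximizers, every uniformly valid set of level $1-\alpha$ contains $G$ with probability at least
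$$\Phi(z_{1-\alpha}-\sqrt n\,S)-o(1).$$
The bound applies even to a set designed with knowledge of the true distribution.

The main result is that one feasible set attains this bound for every policy. It requires that the order of smoothness $s$ exceed the order of curvature $\kappa$, and that the nuisance estimators be uniformly consistent and satisfy a product rate condition. The set is therefore asymptotically uniformly most accurate, a property that no confidence set for a normal mean has. It uses a one-sided normal critical value, with no correction for the size of the policy class.

The reason is as follows. With quadratic curvature, the evidence against a nearly optimal policy comes from a population share of order $n^{-1/3}$. Under smoothness, the direction of that evidence can be interpolated from a much wider group, using a vanishing fraction of the sample. The interpolation only selects the test, so coverage survives when smoothness fails.

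The result holds while the VC dimension grows as a sufficiently small power of $n$. For quadratic curvature I find the exact exponent. Beyond it, for linear eligibility scores, every valid set has trivial power in some case where the bound allows power one.

### 1.1. Related literature

The welfare criterion and the restricted policy classes follow Manski (2004), Kitagawa and Tetenov (2018) and Athey and Wager (2021). The inference problem and the notion of uniform validity are those of Rai (2018).

The closest methods are those of Takatsu and Kuchibhotla (2025) and Kim and Ramdas (2025). They select a competitor on one part of the sample and run a self-normalized test on the other, in the tradition of Cox (1975). The former obtain uniform validity and adaptive rates for general M-estimation. The latter obtain locally minimax rates for finitely many candidates. I use the same device for validity. Their results on size concern rates, and I know of no earlier exact efficiency bound, or set attaining one, for this problem.

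Kim and Pollard (1990), Banerjee and McKeague (2007) and Cattaneo et al. (2020) develop cube-root inference that relies on curvature for coverage. Crippa (2024) treats threshold policies. Following Horowitz (1992), he also shows that smoothing estimates the optimum faster, which is the phenomenon my pilot exploits. Ponomarev and Semenova (2025) and Whitehouse et al. (2026) study the optimal welfare. The former show that a suboptimal but precisely evaluated policy can give a better confidence bound, and the same trade-off shapes my challengers.

Several other ingredients are known. Pratt (1961) relates expected volume to false coverage. Power bounds from projection onto a convex null are classical in Gaussian models; see Armstrong and Kolesár (2018). A pilot with a vanishing sample share appears in Bickel (1982). My screening step is a standard localization as in Koltchinskii (2006). Selecting a policy by a lower confidence bound is studied by Chernozhukov et al. (2025).

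Section 2 gives the setup and the method, and section 3 the results. Section 4 works out a scalar cutoff. Proofs are in the appendices.

## 2. Preliminaries

### 2.1. The setup

The data are outcomes $Y_i=Y_i(D_i)$, treatments $D_i\in\{0,1\}$ and covariates $X_i$. Let $e(x)=P(D=1|X=x)$, $m_j(x)=E[Y(j)|X=x]$ and $\tau=m_1-m_0$. The feasible policies are sets $G_\beta$ of covariate values, indexed by $\beta\in B$. Up to the constant $E[Y(0)]$, welfare is
$$W(\beta)=E[\tau(X)1\{X\in G_\beta\}].$$
Let $B^*$ be the set of maximizers, $R(\beta)=\sup_BW-W(\beta)$ the regret, and $d(\beta)$ the Euclidean distance from $\beta$ to $B^*$. Fix $\alpha\in(0,1/2)$ and let $z=\Phi^{-1}(1-\alpha)$.

The doubly robust score and its conditional second moment are
$$\Gamma=\tau(X)+\frac{D\{Y-m_1(X)\}}{e(X)}-\frac{(1-D)\{Y-m_0(X)\}}{1-e(X)},\qquad v(x)=E[\Gamma^2|X=x].$$
For a candidate $\beta$ and a finitely supported nonnegative measure $\nu$ on $B$, put
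$$g_{\beta,\beta'}=1_{G_{\beta'}}-1_{G_\beta},\qquad f_\nu=\int g_{\beta,\beta'}\,d\nu(\beta').$$
Write $\mu(f)=E[\tau(X)f(X)]$ and $\|f\|^2=E[v(X)f(X)^2]$. When $\nu$ is a probability measure, $\mu(f_\nu)$ is the gain from replacing $\beta$ by the lottery $\nu$. The central quantity is
$$S(\beta)=\sup_\nu\frac{\max\{\mu(f_\nu),0\}}{\|f_\nu\|},\qquad 0/0=0.\tag{1}$$

### 2.2. Basic assumptions

The distribution $P=P_n$, the covariate space and the policy class may all depend on $n$. The constants $\eta,M,A,s,\kappa$ below may not.

**Assumption D.** *Data*

(i) The observations are i.i.d., and $(Y(1),Y(0))$ is independent of $D$ given $X$.

(ii) For some $\eta>0$ and $M<\infty$, we have $\eta\le e\le1-\eta$, $|Y(j)|\le M$ and $\operatorname{Var}(Y(j)|X)\ge\eta$ for $j=0,1$.

**Assumption G.** *Policies*

The set $B\subset\mathbb R^k$ is compact. The indicators $1\{x\in G_\beta\}$ are jointly measurable in $(x,\beta)$ and form a pointwise measurable class of VC dimension at most $V$, where $V\ge1$.

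Split the sample into parts $I_0$ and $I_1$, each of size $n_1=\lceil n/\log n\rceil$, and a remainder $I_2$ of size $n_2$.

**Assumption N.** *Nuisance estimators*

The estimators $\hat m_j,\hat e$ are computed from $I_0$ and satisfy $|\hat m_j|\le M$ and $\eta\le\hat e\le1-\eta$. For $j=0,1$:

(i) $\sqrt n\,\|(\hat m_j-m_j)(\hat e-e)\|_{P,2}\to0$ in probability.

(ii) $\|\hat m_j-m_j\|_\infty+\|\hat e-e\|_\infty\to0$ in probability.

Part (i) is automatic when the propensity score is known. Part (ii) and the next assumption are needed only for efficiency.

**Assumption R$(s,\kappa)$.** *Regularity*

Here $s,\kappa\ge2$, and there is $A\ge1$ such that:

(i) If $d(\beta)\le1/A$ and $|u|=1$, then $\beta+tu\in B$ for $|t|\le1/A$, and $t\mapsto W(\beta+tu)$ has $C^s$ norm at most $A$ on that interval.

(ii) $R(\beta)\ge d(\beta)^\kappa/A$ for all $\beta\in B$.

(iii) $P(G_\beta\triangle G_{\beta'})\le A|\beta'-\beta|$ for all $\beta,\beta'\in B$. If $d(\beta)\le1/A$ and $\rho>0$, there is a set $F_{\beta,\rho}$ of covariate values with $P(F_{\beta,\rho})\le A\rho$ and
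$$P\{F_{\beta,\rho}\cap(G_\beta\triangle G_{\beta'})\}\ge|\beta'-\beta|/A\quad\text{for all }\beta'\in B\text{ with }|\beta'-\beta|\le\rho.$$

The maximizer need not be unique, and the class need not contain the first-best policy. For a fixed distribution with continuous $W$, (ii) holds with $\kappa=2$ if there are finitely many maximizers, each interior with a negative definite Hessian. Part (iii) says that small parameter changes reassign individuals near the policy's boundary.

**Example 1.** *Threshold rules.* Let $G_\beta=\{x:x_l\le\beta_l,\ l\le k\}$ with $k$ fixed and $B=[0,1]^k$. Suppose $(X_1,\dots,X_k)$ has a density on $[0,1]^k$ bounded above and away from zero, and the maximizers stay away from the boundary of $B$. Then (iii) holds with $F_{\beta,\rho}=\bigcup_l\{|x_l-\beta_l|\le\rho\}$.

**Example 2.** *Linear eligibility scores.* Let $X=(X_0,\tilde X)$ and $G_\beta=\{x_0\le\beta^\top\tilde x\}$, with $B$ a ball of radius at most one about the origin of $\mathbb R^k$. The VC dimension is $k$. Suppose that $E(u^\top\tilde X)^2\ge c$ and $E|u^\top\tilde X|^{s+1}\le C$ for unit vectors $u$. Suppose also that the conditional density of $X_0$ given $\tilde X$ is uniformly bounded, and uniformly bounded away from zero on each compact interval.

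Then (iii) holds with $F_{\beta,\rho}=\{|x_0-\beta^\top\tilde x|\le\rho\}$ and a constant free of $k$. Indeed, by the Paley–Zygmund and Markov inequalities, the event that $|u^\top\tilde X|\ge c'$ and $|\beta^\top\tilde X|\le C'$ has probability at least $c'$, for some $c'\in(0,1]$. Take $u$ in the direction $\beta'-\beta$. On that event, $F_{\beta,\rho}\cap(G_\beta\triangle G_{\beta'})$ contains an $x_0$-interval of length $c'|\beta'-\beta|$ adjacent to $\beta^\top\tilde x$.

The norm bound in (i) also holds free of $k$ if $t\mapsto E[\tau(X)1\{X_0\le t\}|\tilde X]$ has uniformly bounded $C^s$ norm.

### 2.3. Overview of the method

Choose $s>2$, let $p=\lceil s\rceil-1$, and set
$$\lambda=\log n\sqrt{V/n_1},\qquad b=(V/n)^{1/(2s-1)},\qquad \ell=n^{-2/3}.$$
Let $\hat\Gamma$ be the score computed with $\hat m_j$ and $\hat e$. Let $\mathbb P_1$ denote the average over $I_1$, and put $\hat W(\beta)=\mathbb P_1[\hat\Gamma1_{G_\beta}]$. Each candidate $\beta$ goes through four steps.

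*Step 1: Screening.* Exclude $\beta$ unless
$$\hat W(\beta')-\hat W(\beta)\le\lambda\sqrt{\mathbb P_1|g_{\beta,\beta'}|}+\lambda^2\quad\text{for all }\beta'\in B.\tag{2}$$

*Step 2: Interpolation.* Write $\beta'=\beta+tu$ with $t>0$ and $|u|=1$. Let $q$ be the polynomial of degree at most $p$ with $q(jb)=\hat W(\beta+jbu)-\hat W(\beta)$ for $j=0,\dots,p$. Estimate the gain of $\beta'$ from below by
$$L(\beta,\beta')=q(t)-\lambda t/\sqrt b.$$

*Step 3: The challenger.* Fix a countable dense set $B_0\subset B$. Let $T_\beta$ consist of the $\beta'\in B_0$ with $\ell<t<b$ whose interpolation points lie in $B$. Consider probability measures $\nu$ with finite support in $T_\beta$ and rational weights. Let $\hat\nu$ be the first, in a fixed enumeration, to come within $1/n$ of the supremum of
$$\frac{\int L(\beta,\beta')\,d\nu(\beta')}{(\mathbb P_1[\hat\Gamma^2f_\nu^2]+1/n)^{1/2}}.\tag{3}$$
Put $\hat f=f_{\hat\nu}$, or $\hat f=0$ if $T_\beta$ is empty.

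*Step 4: The test.* With $\xi_i=\hat\Gamma_i\hat f(X_i)$, exclude $\beta$ unless
$$\sum_{i\in I_2}\xi_i\le z\Big(\sum_{i\in I_2}\xi_i^2\Big)^{1/2}+\log n.\tag{4}$$

The confidence set $\hat B$ consists of the candidates that are not excluded.

### 2.4. Additional notation

The $C^s$ norm of a function on an interval is the maximum of the sup norms of its derivatives of orders $0,\dots,\lceil s\rceil-1$ and the Hölder constant of the last of these with exponent $s-\lceil s\rceil+1$. I write $\|\cdot\|_{P,2}$ for the $L^2(P)$ norm. The notation $a\lesssim a'$ means $a\le Ca'$, where $C$ depends only on $\alpha,\eta,M,A,s,\kappa$.

A possibly randomized set $\tilde B$ is *valid along* a sequence $Q_n$ if
$$\liminf_nQ_n(\beta_n\in\tilde B)\ge1-\alpha$$
whenever $\beta_n$ is optimal under $Q_n$. It is *uniformly valid* if it is valid along every sequence that satisfies D and N(i) for some constants. It is *locally valid at* $P_n$ if it is valid along every $Q_n$ that has the propensity score of $P_n$ and satisfies
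$$dQ_n/dP_n=1+h_n,\qquad\|h_n\|_\infty\to0,\qquad n\|h_n\|_{P_n,2}^2=O(1).\tag{5}$$

## 3. Results

Assumption G is maintained throughout.

### 3.1. Validity

**Theorem 1.** The set $\hat B$ is uniformly valid. Under D and N(i), $\sup_{\beta\in\hat B}R(\beta)\lesssim\lambda$ with probability tending to one. If R$(2,\kappa)$ also holds, then with probability tending to one,
$$\sup_{\beta\in\hat B}d(\beta)\lesssim\lambda^{2/(2\kappa-1)},\qquad\sup_{\beta\in\hat B}R(\beta)\lesssim\lambda^{2\kappa/(2\kappa-1)}.\tag{6}$$

In particular, a wrong choice of $s$ does not affect validity.

### 3.2. The efficiency bound

**Theorem 2.** Let $P_n$ satisfy D and R$(2,\kappa)$. If $\tilde B$ is locally valid at $P_n$, then
$$\liminf_n\ \inf_{\beta\in B}\Big[P_n(\beta\in\tilde B)-\Phi\big(z-\sqrt nS(\beta)\big)\Big]\ge0.$$
If $P_n$ also satisfies N, then every uniformly valid set is locally valid at $P_n$, and so obeys this bound.

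The theorem places no restriction on the growth of $k$ or $V$.

### 3.3. Attaining the bound

3.3.1. *The main result.* Define
$$\gamma^*(s,\kappa)=\frac{s-\kappa}{(s-1)(2\kappa-1)}.$$

**Theorem 3.** Let $s>\kappa$ and $V=O(n^\gamma)$ for some $\gamma<\gamma^*(s,\kappa)$. For every sequence $P_n$ satisfying D, N and R$(s,\kappa)$,
$$\sup_{\beta\in B}\Big|P_n(\beta\in\hat B)-\Phi\big(z-\sqrt nS(\beta)\big)\Big|\to0.$$
Consequently each optimal policy is covered with probability tending to exactly $1-\alpha$. Moreover, $\hat B$ is asymptotically uniformly most accurate over these sequences: for every uniformly valid $\tilde B$,
$$\limsup_n\ \sup_{\beta\in B}\big[P_n(\beta\in\hat B)-P_n(\beta\in\tilde B)\big]\le0.$$

**Remarks. 1.** Equivalently, the test of the hypothesis that a given policy is optimal is asymptotically uniformly most powerful against these sequences. Since the distribution may drift with $n$, the result is uniform over the regular class. It is not superefficiency at isolated points.

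**2.** For $\kappa=2$, Lemma A.1 shows that $S$ is of order $R^{3/4}$ near the optimum. A policy with regret of larger order than $n^{-2/3}$ is then excluded with probability tending to one. No valid set has nontrivial power when the regret is of smaller order. This rate does not involve $V$. It concerns each policy separately, whereas the simultaneous bound (6) does involve $V$.

**3.** For a fixed class, the condition on $V$ holds whenever $s>\kappa$. With $s=3$ and $\kappa=2$, Step 2 is quadratic interpolation and any $\gamma<1/6$ is allowed.

3.3.2. *The limit on complexity.* For $\kappa=2$, the exponent in Theorem 3 cannot be increased by any method.

**Theorem 4.** Let $s\ge2$. Take the class of Example 2 with $B=\{|\beta|\le1/4\}$, and suppose $k/n^{\gamma^*(s,2)}\to\infty$. Consider experiments with $e=\hat e=1/2$. Let $\tilde B$ be valid along all sequences of such experiments that satisfy D. Then there is a sequence $P_n$ of such experiments, satisfying D, R$(s,2)$ and, for suitable $\hat m_j$, N, with
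$$\sqrt nS(0)\to\infty\qquad\text{and}\qquad\liminf_nP_n(0\in\tilde B)\ge1-\alpha.$$
Another uniformly valid set excludes $0$ with $P_n$-probability tending to one. Hence no valid set is asymptotically uniformly most accurate over these sequences.

3.3.3. *Expected volume.* Now fix $P$ and the policy class. Suppose that $W$ has a unique maximizer $\beta^*$, with Hessian $-H$, and that
$$\omega(h,u)=\lim_{t\downarrow0}t^{-1}E\big[v(X)\,|g_{\beta^*+th,\beta^*+tu}(X)|\big]\tag{7}$$
exists for all $h,u\in\mathbb R^k$. Put $K_h(u,u')=\{\omega(h,u)+\omega(h,u')-\omega(u,u')\}/2$ and
$$J(h)=\sup_\nu\frac{\big[\int\frac12(h^\top Hh-u^\top Hu)\,d\nu(u)\big]_+}{\big(\iint K_h\,d\nu\,d\nu\big)^{1/2}},$$
where $\nu$ ranges over finitely supported probability measures on $\mathbb R^k\setminus\{h\}$. With $Z$ standard normal, let
$$c^*=\operatorname{vol}\{J\le1\}\;E\big[(z+Z)_+^{2k/3}\big].$$

**Proposition 5.** In this setting, assume D, N and R$(s,2)$ with $s>2$. Then $\sqrt nS(\beta^*+n^{-1/3}h)\to J(h)$. For every jointly measurable $\tilde B$ that is locally valid at $P$, and all events $\mathcal E_n$ with probability tending to one,
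$$\liminf_nn^{k/3}E[\operatorname{vol}(\tilde B)1_{\mathcal E_n}]\ge c^*.$$
For $\hat B$, there are such events for which the limit equals $c^*$.

## 4. An illustration

Let $G_\beta=\{x\le\beta\}$ for a scalar covariate, under the conditions of Proposition 5. Suppose that $v$ times the density of $X$ is continuous at $\beta^*$, with value $\omega_0$. Then $\omega(h,u)=\omega_0|h-u|$. With $f(x)=\int(1\{x\le u\}-1\{x\le h\})\,d\nu(u)$, the ratio defining $J(h)$ is the positive part of
$$\frac{-H\int xf(x)\,dx}{(\omega_0\int f^2)^{1/2}}.$$
For $h>0$ we have $xf(x)\ge0$ outside $[0,h]$. The Cauchy–Schwarz inequality therefore bounds $J(h)^2$ by $H^2h^3/(3\omega_0)$. The bound is approached as $\nu$ tends to the uniform law on $[0,h]$. By symmetry,
$$J(h)^2=\frac{H^2|h|^3}{3\omega_0}.$$

The efficient challenger thus draws its cutoff uniformly between the candidate and the optimum. Using the true optimum as the challenger gives only $3/4$ of the squared signal.

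At the 95% level, the smallest expected length in the sense of Proposition 5 is
$$2\cdot3^{1/3}E\big[(z+Z)_+^{2/3}\big]\Big(\frac{\omega_0}{nH^2}\Big)^{1/3}\approx3.85\Big(\frac{\omega_0}{nH^2}\Big)^{1/3}.$$
The usual interval from Chernoff's distribution has half-width $0.998\{4\omega_0/(nH^2)\}^{1/3}$, using the quantile in Groeneboom and Wellner (2001). Its constant is about $3.17$, so it cannot be locally valid. Relative to that interval, uniform validity costs about 21% in length.

## 5. Conclusion

I have derived an efficiency bound for uniformly valid confidence sets for the optimal policy and attained it under smoothness, up to a limit on complexity that is sharp for quadratic curvature. The efficiency results do not cover boundary optima, kinks in welfare or finite policy classes, although the validity in Theorem 1 does. The set need not be connected. The results are asymptotic, and I make no claim about finite-sample performance or about the cost of computing (3) in high dimensions.

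## Appendix A. Notation and definitions

When the candidate $\beta$ is clear, I write $R,d,S$ for $R(\beta),d(\beta),S(\beta)$, and $t=|\beta'-\beta|$. Under D we have $|\Gamma|\lesssim1$ and $\eta\le v\lesssim1$, so $\|\cdot\|$ and $\|\cdot\|_{P,2}$ are equivalent.

Let $\varsigma=1-2\cdot1_{G_\beta}$. All comparisons with $\beta$ have the same sign at each covariate value:
$$g_{\beta,\beta'}=\varsigma\,|g_{\beta,\beta'}|.\tag{8}$$

**Lemma A.1.** Assume D and R$(2,\kappa)$.

(i) For all $\beta$: $R\lesssim S\sqrt d$, $R\lesssim S$ and $d^{\kappa-1/2}\lesssim S$.

Suppose further that $d\le1/A$ and $R\le1/A^2$.

(ii) For all $\nu$ and $\rho>0$: $\int_{t\le\rho}t\,d\nu\lesssim\sqrt\rho\,\|f_\nu\|$ and $\nu(t>\rho)\lesssim\|f_\nu\|/\sqrt\rho$.

(iii) For all $\beta'\in B$: $W(\beta')-W(\beta)\lesssim\sqrt R\,t$. For $t\le1/A$: $|W(\beta')-W(\beta)|\lesssim\sqrt R\,t+t^2$.

(iv) Let $0<\rho_1\le\rho_2$ and let $\nu'$ be the restriction of $\nu$ to $\{\rho_1<t\le\rho_2\}$. Then $\|f_{\nu'}\|\le\|f_\nu\|$ and
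$$\mu(f_{\nu'})\ge\mu(f_\nu)-C\big(\sqrt{R\rho_1}+R/\sqrt{\rho_2}\big)\|f_\nu\|.$$
In particular, $S\lesssim R^{3/4}$.

**Proof of (i).** By R(iii), $W$ is continuous, so there is a nearest maximizer. The point mass there has gain $R$ and norm $\lesssim\sqrt d$. The other claims follow from R(ii), which also gives $d\lesssim1$.

**Proof of (ii).** By (8), R(iii) and the Cauchy–Schwarz inequality,
$$\int_{t\le\rho}t\,d\nu\le A\,E\big[|f_\nu|1_{F_{\beta,\rho}}\big]\lesssim\sqrt\rho\,\|f_\nu\|.$$
Hence $\nu(2^j\rho<t\le2^{j+1}\rho)\lesssim(2^j\rho)^{-1/2}\|f_\nu\|$. Sum over $j\ge0$.

**Proof of (iii).** Let $w(t)=W(\beta+tu)-W(\beta)$. On $|t|\le1/A$, we have $w\le R$ and $w'$ is $A$-Lipschitz. Evaluating at $t=\pm\sqrt R$ gives $|w'(0)|\lesssim\sqrt R$; if $R=0$, then $w'(0)=0$. This proves the second claim, and the first for $t\le\sqrt R$. For larger $t$, the gain is at most $R\le\sqrt R\,t$.

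**Proof of (iv).** The norm inequality follows from (8). Bound the discarded gains by $C\sqrt R\,t$ on $\{t\le\rho_1\}$ and by $R$ on $\{t>\rho_2\}$, and apply (ii). For the last claim take $\rho_1=\rho_2=\sqrt R$, noting that $S=0$ if $R=0$. ∎

## Appendix B. Proof of main results

Lemmas B.1 and B.2 are stated and proved at the end. Put $\epsilon=\sqrt{V\log n/n_1}$, so that $\epsilon/\lambda\to0$. Conditional on $I_0$, let $\zeta(X)=E[\hat\Gamma|X]-\tau(X)$ and $\hat v(X)=E[\hat\Gamma^2|X]$. Direct calculation gives
$$\zeta=(\hat e-e)\Big\{\frac{\hat m_1-m_1}{\hat e}+\frac{\hat m_0-m_0}{1-\hat e}\Big\},\qquad|\hat\Gamma|\lesssim1,\qquad\hat v\ge\eta.$$

By N(i) and Lemma B.1, there are constants $\Delta_n\to0$ and events $\mathcal E_n$, determined by $I_0\cup I_1$ and with probability tending to one, on which $\sqrt n\|\zeta\|_{P,2}\le\Delta_n$ and the following hold for all $g=g_{\beta,\beta'}$ and $g'=g_{\beta,\beta''}$:
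$$|\mathbb P_1[\hat\Gamma g]-\mu(g)|\lesssim\epsilon\sqrt{E|g|}+\epsilon^2,\qquad\big|\sqrt{\mathbb P_1|g|}-\sqrt{E|g|}\big|\lesssim\epsilon,\tag{9}$$
$$|\mathbb P_1[\hat\Gamma^2gg']-E[\hat vgg']|\lesssim\epsilon\sqrt{E[gg']}+\epsilon^2.\tag{10}$$
Under N(ii), I also include $\|\hat v/v-1\|_\infty\le\Delta_n$ in $\mathcal E_n$. All statements below are for large $n$.

### Proof of Theorem 1

Work on $\mathcal E_n$ and let $\beta$ be optimal. Then $\mu(g_{\beta,\beta'})\le0$ for all $\beta'$. By (9) and $\epsilon/\lambda\to0$, $\beta$ passes (2).

Conditional on $I_0\cup I_1$, the $\xi_i$ are i.i.d. and bounded, with
$$E\xi=\mu(\hat f)+E[\zeta\hat f]\le\|\zeta\|_{P,2}\|\hat f\|_{P,2},\qquad E\xi^2\ge\eta\|\hat f\|_{P,2}^2.$$
So the quantity $\vartheta_n$ of Lemma B.2 is at most $\Delta_n/\sqrt\eta$. By Lemma B.2(i), $\beta$ passes (4) with probability at least $1-\alpha-o(1)$. This proves uniform validity.

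If any $\beta$ passes (2), then (9) gives
$$W(\beta')-W(\beta)\lesssim\lambda\sqrt{E|g_{\beta,\beta'}|}+\lambda^2\quad\text{for all }\beta'.$$
Since also $R\lesssim1$, we get $R\lesssim\lambda$. Under R$(2,\kappa)$, taking $\beta'$ to be a nearest maximizer gives $d^\kappa\lesssim R\lesssim\lambda\sqrt d+\lambda^2$. Together with $d\lesssim1$, this implies (6). ∎

### Proof of Theorem 2

It suffices to consider $\beta=\beta_n$ along a subsequence on which $\sqrt nS\to S_\infty\in[0,\infty]$. There is nothing to prove if $S_\infty=\infty$. Otherwise, Lemma A.1(i) gives $R=O(n^{-1/2})$ and $d\to0$. I construct a distribution near $P_n$ under which $\beta$ is exactly optimal.

Let $\mathcal C$ be the closure, in the Hilbert norm $\|\cdot\|$, of the convex cone of functions $f_\nu$ with $\nu$ supported on $\{t>\ell\}$. For such $\nu$, $|f_\nu|$ is at most the total mass of $\nu$. By (8) and Lemma A.1(ii), every $f\in\mathcal C$ therefore satisfies
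$$0\le\varsigma f\lesssim\|f\|/\sqrt\ell\quad\text{almost surely}.$$
These inequalities pass to the closure along almost surely convergent subsequences.

Let $f^\circ$ be the projection of $\tau/v$ onto $\mathcal C$. Then $E[vf^\circ f]\ge\mu(f)$ for all $f\in\mathcal C$, with equality at $f=f^\circ$. Thus $\|f^\circ\|^2=\mu(f^\circ)\le S\|f^\circ\|$, so $\|f^\circ\|\le S$. For a large constant $C_1$, put
$$\phi=f^\circ+C_1\sqrt R\,\varsigma\,1_{F_{\beta,\ell}}.$$
By (8), both terms have a nonnegative product with every $g_{\beta,\beta'}$. It follows that
$$E[v\phi\,g_{\beta,\beta'}]\ge W(\beta')-W(\beta)\quad\text{for all }\beta'\in B.\tag{11}$$
For $t>\ell$ the first term of $\phi$ suffices, by the projection inequality. For $t\le\ell$ the second suffices, by R(iii) and Lemma A.1(iii). Since $\ell=n^{-2/3}$,
$$\|\phi\|_\infty=O(n^{-1/6}),\qquad\|\phi\|\le S+C\sqrt{R\ell}=S+o(n^{-1/2}).$$

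Define a law $Q_n$ of the observables by
$$\frac{dQ_n}{dP_n}=\frac{1-\Gamma\phi(X)}{1-\mu(\phi)}=1+h_n,$$
and equip it with unconfounded potential outcomes. Since $E[\Gamma|D,X]=\tau(X)$, the propensity score is unchanged. So $\Gamma$ remains conditionally unbiased for the treatment effect under $Q_n$, and (11) gives
$$W_{Q_n}(\beta')-W_{Q_n}(\beta)=E_{Q_n}[\Gamma g_{\beta,\beta'}]=\frac{\mu(g_{\beta,\beta'})-E[v\phi g_{\beta,\beta'}]}{1-\mu(\phi)}\le0.$$
Hence $\beta$ is optimal under $Q_n$. Also $\|h_n\|_\infty\to0$ and $Eh_n^2\le\{1+o(1)\}\|\phi\|^2$. Along a further subsequence, $nEh_n^2\to\sigma^2\le S_\infty^2$. Off the subsequence, take $Q_n=P_n$ and any optimal policy. Local validity then gives $Q_n(\beta\notin\tilde B)\le\alpha+o(1)$.

If $\sigma=0$, the total variation distance between the two sample laws tends to zero. If $\sigma>0$, a Taylor expansion and the Lindeberg theorem show that the log likelihood ratio $\sum_i\log(1+h_{n,i})$ converges in law to $N(-\sigma^2/2,\sigma^2)$ under $P_n$. By Le Cam's third lemma it converges to $N(\sigma^2/2,\sigma^2)$ under $Q_n$. In either case, the Neyman–Pearson lemma gives
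$$P_n(\beta\notin\tilde B)\le\Phi(\sigma-z)+o(1)\le\Phi(S_\infty-z)+o(1).$$
This is the bound.

For the last statement, let $Q_n$ satisfy (5) and have the propensity score of $P_n$. The conditional laws of $Y$ given $(D,X)$ change by a density that tends to one uniformly, so D holds with $\eta/2$. The regressions satisfy $|m_{j,Q_n}-m_j|\lesssim E[\,|h_n|\mid D=j,X]$, and hence
$$\|m_{j,Q_n}-m_j\|_{P,2}=O(n^{-1/2}).$$
By N(i) and N(ii), $\sqrt n\|(\hat m_j-m_{j,Q_n})(\hat e-e)\|_{Q_n,2}\to0$ in $P_n$-probability. The sample likelihood ratio has second moment $(1+Eh_n^2)^n=O(1)$, so the convergence also holds in $Q_n$-probability. Thus $Q_n$ satisfies D and N(i). ∎

### Proof of Theorem 3

Theorems 1 and 2 give the lower bound on $P_n(\beta\in\hat B)$, so only the upper bound is needed. Work on $\mathcal E_n$. By the proof of Theorem 1, Step 1 removes every candidate except those with $d\lesssim\lambda^{2/(2\kappa-1)}$. Lemma A.1 applies to all that remain, and every $o(\cdot)$ below is uniform over them and over $\mathcal E_n$.

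Put
$$r=n^{-1/(2\kappa-1)},\qquad\rho=\max\{d,r\}\log n,\qquad\delta=\lambda/\sqrt b,\qquad\bar S=S+n^{-1/2}.$$
Since $s>\kappa$ and $\gamma<1/3$, we have $\rho=o(b)$, $b\to0$ and $\epsilon^2=o(\ell)$. In particular, all interpolation points lie in $B$. Moreover,
$$\delta\le(\log n)^{3/2}(V/n)^{(s-1)/(2s-1)}.$$
The condition $\gamma<\gamma^*$ is equivalent to $(1-\gamma)\frac{s-1}{2s-1}>\frac{\kappa-1}{2\kappa-1}$. Therefore $\delta\sqrt{\log n}=o(r^{\kappa-1})$. By Lemma A.1(i),
$$\delta\sqrt\rho=o\big(\max\{d,r\}^{\kappa-1/2}\big)=o(\bar S),\qquad\frac R{\sqrt\rho}\lesssim\frac S{\sqrt{\log n}},\qquad\sqrt{R\ell}\lesssim\sqrt{S\ell}=o(\bar S).\tag{12}$$

*The interpolation error.* Let $w(t)=W(\beta+tu)-W(\beta)$, and let $w_p$ be its Taylor polynomial of degree $p$ at zero, so that $|w(t)-w_p(t)|\lesssim t^s$. By (9), R(iii) and $b^{s-1/2}=\sqrt{V/n}\le\epsilon$,
$$|q(jb)-w_p(jb)|\lesssim\epsilon\sqrt b+\epsilon^2+b^s\lesssim\epsilon\sqrt b,\qquad j=1,\dots,p.$$
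Also $q(0)=w_p(0)=0$. The Lagrange basis polynomials for the nodes $b,\dots,pb$ vanish at the node $0$, so they are $O(t/b)$ on $[0,b]$. Hence $|q(t)-w(t)|\lesssim\epsilon t/\sqrt b$ on $[0,b]$, which is eventually at most $\delta t$. Writing $\underline\mu(\nu)=\int L\,d\nu$, we obtain, for $\nu$ supported on $T_\beta$,
$$\mu(f_\nu)-2\delta\int t\,d\nu\le\underline\mu(\nu)\le\mu(f_\nu).\tag{13}$$

*The denominator.* For a probability measure $\nu$ on $T_\beta$, Lemma A.1(ii) gives $\|f_\nu\|^2\gtrsim\ell$. Integrating (10) against $\nu\otimes\nu$ and using Jensen's inequality gives
$$|\mathbb P_1[\hat\Gamma^2f_\nu^2]-E[\hat vf_\nu^2]|\lesssim\epsilon\|f_\nu\|+\epsilon^2=o(\|f_\nu\|^2).$$
So the denominator of (3) equals $\{1+o(1)\}\|f_\nu\|$, uniformly in $\nu$.

*A good challenger exists.* I claim that some $\nu$ allowed in Step 3 satisfies
$$\underline\mu(\nu)/\|f_\nu\|\ge S-o(\bar S).\tag{14}$$
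Let $\chi=1/n+C(\sqrt{R\ell}+R/\sqrt\rho+\delta\sqrt\rho)$ with $C$ large. By (12), $\chi=o(\bar S)$.

Suppose first that $S>\chi$. By R(iii), $g_{\beta,\beta'}$ is continuous in $\beta'$ in the norm $\|\cdot\|$. So there is a measure $\nu_0$ on $B_0$, with weights proportional to rationals, such that $\|f_{\nu_0}\|=1$ and $\mu(f_{\nu_0})\ge S-1/n$. Let $\nu_1$ be its restriction to $\{\ell<t\le\rho\}$. Lemma A.1(ii), (iv) and (13) give $\|f_{\nu_1}\|\le1$ and $\underline\mu(\nu_1)\ge S-\chi>0$. Normalizing $\nu_1$ proves (14).

If instead $S\le\chi$, take a point mass in $T_\beta$ with $\ell<t<2\ell$. By Lemma A.1(iii), (12) and (13), its ratio is at least
$$-C(\sqrt{R\ell}+\ell^{3/2}+\delta\sqrt\ell)=-o(\bar S).$$
Since $S\le\chi=o(\bar S)$, this again gives (14).

*The test.* A lower bound of the form $S-o(\bar S)$ is preserved under multiplication by $1+o(1)$ and subtraction of $1/n$. The choice of $\hat\nu$, (14), the denominator estimate and the right inequality of (13) thus give
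$$\mu(\hat f)/\|\hat f\|\ge S-o(\bar S).$$
Conditional on $I_0\cup I_1$, we have $E\xi^2=\{1+o(1)\}\|\hat f\|^2\gtrsim\ell$ and $E\xi=\mu(\hat f)+o(n^{-1/2})\|\hat f\|$. In the notation of Lemma B.2,
$$\sigma_n^2\gtrsim n^{1/3},\qquad\vartheta_n\ge\{1-o(1)\}\sqrt nS-o(1).\tag{15}$$
By Lemma B.2(ii), $\beta$ passes (4) with conditional probability at most $\Phi(z-\sqrt nS)+o(1)$. This proves the convergence. The remaining statements follow from Theorem 2 and the fact that $S=0$ on $B^*$. ∎

### Proof of Theorem 4

*The distributions.* Let $X=(X_0,\tilde X)$ be standard normal in $\mathbb R^{k+1}$, and let $\varphi$ be the standard normal density. Given $\tau$ with $|\tau|\le1$, let $Y\in\{-1,1\}$ with $m_1=-m_0=\tau/2$. Then D holds. The variable $U=(2D-1)Y$ takes the value $a\in\{-1,1\}$ with probability $\{2+a\tau(X)\}/4$ given $(X,D)$.

Write $\gamma^*=\gamma^*(s,2)$. Choose $l_n\to\infty$ with $l_n\le\log n$ so slowly that
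$$l_n^3\exp(2l_n^3)\,n^{\gamma^*}/k\to0.$$
Put $r=l_nn^{-1/3}$ and $w=w_0r^{1/(s-1)}$, where $w_0$ is a large constant. For $u\in\{\pm k^{-1/2}\}^k$, define
$$\tau_0(x)=-x_0\exp(-x_0^2/2),\qquad\theta_u(x)=r\operatorname{sign}(u^\top\tilde x)\frac{\varphi(x_0/w)}{\varphi(x_0)}.$$
Let $P^0$, $P^u$ and $Q^u$ have treatment effects $\tau_0$, $\tau_0+\theta_u$ and $\tau_0+\theta_u1\{|x_0|>r\}$, respectively. Once $w^2\le1/2$,
$$|\theta_u|\le r\exp\{-x_0^2/(4w^2)\}\le r\exp(-x_0^2/2).$$
So $|\theta_u|<|\tau_0|$ on $\{|x_0|>r\}$, and the effect under $Q^u$ has the sign of $-x_0$. The policy $\beta=0$ is therefore optimal under every $Q^u$. The same display gives $E\theta_u^2\le r^2w$. Assumption N holds under $P^u$ with $\hat m_1=-\hat m_0=\tau_0/2$.

*Regularity of $P^u$.* Integrating over $x_0$ gives
$$W(\beta)=\{8\pi(1+2|\beta|^2)\}^{-1/2}+rw\,E\big[\operatorname{sign}(u^\top\tilde X)\,\Phi(\beta^\top\tilde X/w)\big].$$
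The first term is smooth and strongly concave on $B$, with constants free of $k$. Along any line, the second term has $C^s$ norm at most $Crw^{1-s}\le C$ and second derivative at most $Cr/w\le C/w_0$ in absolute value. For large $w_0$, $W$ is thus uniformly strongly concave on $B$.

Since $\nabla W(0)=ru/\pi$, the maximizer lies within $O(r)$ of zero. This proves R(i) and R(ii), and Example 2 gives R(iii). For a small constant $c$, the challenger $cru$ has gain $\gtrsim r^2$ over $0$ and squared norm of order $r$. Hence $\sqrt nS(0)\gtrsim l_n^{3/2}\to\infty$.

*The two mixtures are indistinguishable.* Draw $u$ uniformly, and then draw the sample from $P^u$ or from $Q^u$. Call the resulting sample laws $\bar P$ and $\bar Q$. Call an observation *inner* if $|X_0|\le r$. With probability tending to one there are at most $nr$ of them.

Let $\mathcal O$ consist of all values of $X_0$ and all observations that are not inner. The law of $(u,\mathcal O)$ is the same in the two cases. Its mutual information satisfies
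$$I(u;\mathcal O)\le n\max_u\mathrm{KL}(Q^u\,\|\,P^0)\le n\max_uE\frac{\theta_u^2}{4-\tau_0^2}\le nr^2w\le w_0l_n^3n^{\gamma^*}.$$

Let $u,u'$ be conditionally independent draws from the posterior given $\mathcal O$. Each is marginally uniform, and $I(u;u')\le I(u;\mathcal O)$ by data processing. For independent uniform vectors, $\sqrt k\,u^\top u'$ is 1-sub-Gaussian, so $E\exp\{k(u^\top u')^2/4\}\le\sqrt2$. The variational inequality $E_1\psi\le\mathrm{KL}(P_1\|P_2)+\log E_2\exp\psi$ then gives, for the posterior draws,
$$E(u^\top u')^2\le\frac4k\{I(u;\mathcal O)+1\}=o\{\exp(-2l_n^3)\}.\tag{16}$$

Given $\mathcal O$, the inner observations under $\bar Q$ follow their conditional law under $P^0$. The conditional likelihood ratio of $\bar P$ to $\bar Q$ is
$$\Lambda=\int\prod_{i\text{ inner}}\Big(1+\frac{U_i\theta_u(X_i)}{2+U_i\tau_0(X_i)}\Big)\,d\Pi(u|\mathcal O),$$
where $\Pi$ is the posterior. Therefore
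$$E_{\bar Q}[\Lambda^2|\mathcal O]=\iint\prod_{i\text{ inner}}\Big(1+\frac{E[\theta_u\theta_{u'}|X_0=X_{0,i}]}{4-\tau_0(X_i)^2}\Big)\,d\Pi(u|\mathcal O)\,d\Pi(u'|\mathcal O).$$
The signs of $u^\top\tilde X$ and $u'^\top\tilde X$ have correlation $(2/\pi)\arcsin(u^\top u')$, which is at most $|u^\top u'|$ in absolute value. When there are at most $nr$ inner observations, it follows that
$$E_{\bar Q}[(\Lambda-1)^2|\mathcal O]\le E\big[\exp(l_n^3|u^\top u'|)-1\,\big|\,\mathcal O\big]\le\exp(l_n^3)\,E\big[\,|u^\top u'|\,\big|\,\mathcal O\big].$$
By Jensen's inequality and (16), the total variation distance between $\bar P$ and $\bar Q$ is at most
$$o(1)+\{\exp(2l_n^3)E(u^\top u')^2\}^{1/4}\to0.$$

*Conclusion.* Validity along every sequence gives $\min_uQ^u(0\in\tilde B)\ge1-\alpha-o(1)$. The same bound then holds under $\bar Q$, hence under $\bar P$, and hence under some $P_n=P^{u_n}$.

Finally, consider the set that contains every $\beta\ne0$ and tests $0$ by (4) against the fixed challenger $cru_n$. It is uniformly valid by the proof of Theorem 1. Under $P_n$, $\sigma_n^2$ is of order $nr$ and $\vartheta_n\to\infty$. By Lemma B.2(ii), it excludes $0$ with probability tending to one. ∎

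### Proof of Proposition 5

Let $r=n^{-1/3}$ and $\beta=\beta^*+rh$, and index competitors by $\beta^*+ru$. Welfare gains divided by $r^2$ converge to $(h^\top Hh-u^\top Hu)/2$, uniformly for bounded $u$. By (8), $gg'=(|g|+|g'|-|g-g'|)/2$. So (7) gives $r^{-1}E[vgg']\to K_h(u,u')$. This convergence is also uniform on bounded sets, because the functions are uniformly Lipschitz by R(iii). Using each fixed $\nu$ gives $\liminf\sqrt nS\ge J(h)$.

For the reverse inequality, note that $R=O(r^2)$. By Lemma A.1(iv), restricting (1) to $1/a<|u-h|\le a$ lowers $\sqrt nS$ by $O(a^{-1/2})$. For probability measures on this set, the rescaled denominators are bounded away from zero by Lemma A.1(ii), so the ratios converge uniformly. Letting $a\to\infty$ gives $\limsup\sqrt nS\le J(h)$.

The function $\omega$ is positively homogeneous of degree one, so $J$ is positively homogeneous of degree $3/2$. Hence
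$$\int\Phi(z-J(h))\,dh=E\operatorname{vol}\{J\le z+Z\}=c^*.$$
Theorem 2, Fubini's theorem and Fatou's lemma give the lower bound.

For $\hat B$, use the events $\mathcal E_n$ defined above. Lemma A.1(i) and (15) give $\vartheta_n\ge c|h|^{3/2}-1$ for every candidate that survives Step 1. By Lemma B.2(ii),
$$P(\beta^*+rh\in\hat B,\ \mathcal E_n)\le C\exp(-c|h|^{3/2}).$$
Theorem 3 and dominated convergence complete the proof. ∎

### Proof of Lemmas

**Lemma B.1.** Let $\mathcal A$ consist of the sets $G_\beta\setminus G_{\beta'}$ and $(G_\beta\triangle G_{\beta'})\cap(G_\beta\triangle G_{\beta''})$. Let $\psi$ be a function of one observation, fixed given $I_0$, with $|\psi|\lesssim1$. With probability $1-O(1/n)$, for all $F\in\mathcal A$,
$$|(\mathbb P_1-P)(\psi1_F)|\lesssim\epsilon\sqrt{P(F)}+\epsilon^2,\qquad\big|\sqrt{\mathbb P_1(F)}-\sqrt{P(F)}\big|\lesssim\epsilon.$$

*Proof.* I use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). For a class with shatter function $\mathbb S$, they state that with probability at least $1-2/n$, every set $F$ in the class satisfies
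$$|\mathbb P_1(F)-P(F)|\le2\Big(\max\{\mathbb P_1(F),P(F)\}\frac{\log\mathbb S(2n_1)+\log4n}{n_1}\Big)^{1/2}.$$
Apply this, conditional on $I_0$, to the sets $F\cap\{\pm\psi>y\}$ with $F\in\mathcal A$ and $y\in\mathbb R$. By Sauer's lemma, $\log\mathbb S(2n_1)\lesssim V\log n$. For each such set, the square roots of the empirical and true probabilities therefore differ by $O(\epsilon)$. This includes the second claim. It also bounds the difference of the probabilities by $C(\epsilon\sqrt{P(F)}+\epsilon^2)$. Integrating over $0\le y\le\|\psi\|_\infty$ gives the first claim. ∎

Taking $\psi=\hat\Gamma$ and $\psi=\hat\Gamma^2$, and using $|E[\zeta g]|\le\|\zeta\|_{P,2}\sqrt{E|g|}$, yields (9) and (10).

**Lemma B.2.** For each $n$, let $\xi_1,\dots,\xi_{n_2}$ be i.i.d. with $|\xi_i|\lesssim1$. Put $\sigma_n^2=n_2E\xi^2$ and $\vartheta_n=n_2E\xi/\sigma_n$, with $\vartheta_n=0$ if $\sigma_n=0$. Let $a_n$ be the probability that (4) holds.

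(i) If $\limsup\vartheta_n\le0$, then $\liminf a_n\ge1-\alpha$.

(ii) If $\sigma_n/\log n\to\infty$, then $a_n=\Phi(z-\vartheta_n)+o(1)$ and, for large $n$, $a_n\le C\exp(-c\vartheta_n)$.

Since these statements hold along all sequences, they hold uniformly and may be applied conditionally.

*Proof.* Pass to a subsequence on which $\sigma_n$ and $\vartheta_n$ have limits, possibly infinite. If $\sigma_n$ is bounded and the condition of (i) holds, then $\sum\xi_i$ has mean at most $o(1)$ and bounded variance. The term $\log n$ in (4) then gives $a_n\to1$.

Suppose $\sigma_n\to\infty$. Since $\operatorname{Var}(\sum\xi_i^2)\lesssim\sigma_n^2$, we have $\sum\xi_i^2/\sigma_n^2\to1$ in probability. The variable $\sum(\xi_i-E\xi)/\sigma_n$ has variance $1-\vartheta_n^2/n_2$. It is always tight, and it is asymptotically standard normal when $\vartheta_n$ is bounded, by the Lindeberg theorem. So (4), with $\log n$ replaced by any $o(\sigma_n)$ term, has probability $\Phi(z-\vartheta_n)+o(1)$. This proves (i) and the first part of (ii).

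For the exponential bound, we may assume that $\sigma_n\ge\log n\ge1$ and that $\vartheta_n$ exceeds a large constant. Then (4) implies
$$\sum(\xi_i-E\xi)\le-\vartheta_n\sigma_n/2\qquad\text{or}\qquad\sum\xi_i^2\ge\vartheta_n\sigma_n^2.$$
By Bernstein's inequality, each event has probability at most $\exp(-c\vartheta_n)$. ∎

## References

Armstrong, T. B. and M. Kolesár (2018). Optimal inference in a class of regression models. *Econometrica 86*, 655–683.

Athey, S. and S. Wager (2021). Policy learning with observational data. *Econometrica 89*, 133–161.

Banerjee, M. and I. W. McKeague (2007). Confidence sets for split points in decision trees. *The Annals of Statistics 35*, 543–574.

Bickel, P. J. (1982). On adaptive estimation. *The Annals of Statistics 10*, 647–671.

Boucheron, S., O. Bousquet, and G. Lugosi (2005). Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics 9*, 323–375.

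Cattaneo, M. D., M. Jansson, and K. Nagasawa (2020). Bootstrap-based inference for cube root asymptotics. *Econometrica 88*, 2203–2219.

Chernozhukov, V., S. Lee, A. M. Rosen, and L. Sun (2025). Policy learning with confidence. arXiv:2502.10653.

Cox, D. R. (1975). A note on data-splitting for the evaluation of significance levels. *Biometrika 62*, 441–444.

Crippa, F. (2024). Regret analysis in threshold policy design. arXiv:2404.11767.

Groeneboom, P. and J. A. Wellner (2001). Computing Chernoff's distribution. *Journal of Computational and Graphical Statistics 10*, 388–400.

Horowitz, J. L. (1992). A smoothed maximum score estimator for the binary response model. *Econometrica 60*, 505–531.

Kim, I. and A. Ramdas (2025). Locally minimax optimal confidence sets for the best model. arXiv:2503.21639.

Kim, J. and D. Pollard (1990). Cube root asymptotics. *The Annals of Statistics 18*, 191–219.

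Kitagawa, T. and A. Tetenov (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica 86*, 591–616.

Koltchinskii, V. (2006). Local Rademacher complexities and oracle inequalities in risk minimization. *The Annals of Statistics 34*, 2593–2656.

Manski, C. F. (2004). Statistical treatment rules for heterogeneous populations. *Econometrica 72*, 1221–1246.

Ponomarev, K. and V. Semenova (2025). On the lower confidence band for the optimal welfare in policy learning. arXiv:2410.07443.

Pratt, J. W. (1961). Length of confidence intervals. *Journal of the American Statistical Association 56*, 549–567.

Rai, Y. (2018). Statistical inference for treatment assignment policies. Working paper, University of Wisconsin–Madison.

Takatsu, K. and A. K. Kuchibhotla (2025). Honest inference for stochastic optimization. arXiv:2501.07772.

Whitehouse, J., E. Brunskill, and V. Syrgkanis (2026). Inference on the value of policy improvement in adaptive experiments. arXiv:2610.15789.
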